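# On the least amount of elimination that makes the Jacobi method mesh independent for elliptic Z-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconditioners that eliminate prescribed entries in each row of an M-matrix are a standard way of accelerating the Jacobi and Gauss–Seidel methods. We ask how many entries have to be eliminated altogether if the rows may be treated unequally. We answer this, up to constant factors, for the $(2d+1)$-point matrices of order $n$ that come from uniformly elliptic diffusion equations on a cubic grid. A mesh independent Jacobi convergence factor costs $n\log n$ nonzeros for $d=1$, $n\log^2 n$ for $d=2$ and $n^{2-2/d}$ for $d\ge3$, whereas rows of equal length need $n^2$. For $d\ge 3$, an average of $m$ nonzeros per row multiplies the convergence rate by $m^{2/(d-2)}$ instead of $m^{2/d}$, until the rate is of order one. The lower bounds hold for every nonnegative preconditioner that preserves the Z-property, and explicit elimination patterns attain them. It follows that elimination can lower the order of the iteration work, set-up excluded, exactly when $d\le3$. For the Poisson matrix in the natural ordering, the same results hold for the Gauss–Seidel method.

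*MSC:* Primary 65F10; Secondary 65F08, 65N22

*Keywords:* Jacobi and Gauss–Seidel methods; M-matrices; Multiple elimination; Sparse approximate inverses

## 1. Introduction and preliminaries

Let

$$Ax=b \tag{1.1}$$

be a linear system in which $A\in\mathbb R^{n,n}$ is a nonsingular M-matrix with $A\mathbf 1\ge0$, where $\mathbf 1$ is the vector of ones. We call $P\ge0$ *admissible* if $\widetilde A=PA$ is a Z-matrix with positive diagonal. After scaling the rows of $P$ we may write

$$\widetilde A=I-\widetilde L-\widetilde U,\qquad \widetilde B=\widetilde L+\widetilde U,\qquad \widetilde H=(I-\widetilde L)^{-1}\widetilde U, \tag{1.2}$$

with $\widetilde L\ge0$ strictly lower and $\widetilde U\ge0$ strictly upper triangular. Since $\widetilde A(A^{-1}\mathbf 1)=P\mathbf 1>0$, the matrix $\widetilde A$ is a nonsingular M-matrix. By the Stein–Rosenberg theorem [4], the Jacobi matrix $\widetilde B$ and the Gauss–Seidel matrix $\widetilde H$ satisfy

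$$\rho(\widetilde H)\le\rho(\widetilde B)<1. \tag{1.3}$$

We call $\gamma=1-\rho$ the *rate* of a method, and write $\operatorname{nnz}(P)$ for the number of nonzeros of $P$.

The principal examples are the *elimination preconditioners*. For each $i$ choose an index set $W_i\ni i$. Let row $i$ of $P$ be row $i$ of $A[W_i]^{-1}$, padded with zeros, where $A[W]$ is the principal submatrix on $W$. Then $P$ is admissible and $\widetilde b_{ij}=0$ for $j\in W_i$.

Milaszewicz [13] eliminated one column of $A$ in this way, and Gunawardena et al. [10] the first superdiagonal. Damped versions, which are also admissible, are compared in [11], and block versions appear in [1]. Noutsos and Tzoumas [14] introduced the general form above, with multiindices $\hat k_i=W_i\setminus\{i\}$. They asked which number $m$ of eliminations per row best balances fewer iterations against higher cost. The same matrices are now also known as incomplete sparse approximate inverses [3]. Optimal preconditioners with a *given* pattern were studied by Greenbaum and Rodrigue [9].

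For elliptic problems, sparse approximate inverses deteriorate as the mesh is refined, and the usual remedy is a multiresolution change of basis [6,5]. The closest rigorous results that we know are those of Schäfer et al. [17,16]. They use the screening effect of nested point sets to construct accurate Cholesky factors of nearly linear size. With point values as unknowns, their theory requires an operator of order $2s$ with $s>d/2$, so it covers second order equations only for $d=1$. Our construction borrows their idea of giving coarse points long rows.

The question we consider seems not to have been raised: *if the rows may have unequal lengths, what is the least total number of nonzeros for which the Jacobi method converges independently of the mesh?* No change of basis, coarse grid correction or factored form is allowed. For the uniformly elliptic matrices defined in Section 3, the answer is of order

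$$\mathcal N_d(n)=\begin{cases}n\log n,& d=1,\\ n\log^2n,& d=2,\\ n^{2-2/d},& d\ge3.\end{cases} \tag{1.4}$$

The lower bounds cover all admissible $P$, whatever their pattern.

The paper has four further sections. Section 2 bounds the rate for a general M-matrix in terms of the long rows of $P$. Section 3 derives the lower bounds for elliptic matrices. Section 4 constructs preconditioners that attain them, and contains the main result, Theorem 4.2, with its consequences for the choice of $m$. Section 5 gives examples.

## 2. Limits of admissible preconditioners

In Sections 2 and 3, $P$ is any admissible matrix and $W_i$ is the support of its $i$th row. From $1=\sum_jp_{ij}a_{ji}\le p_{ii}a_{ii}$ we get $p_{ii}\ge1/a_{ii}$. We write $\lambda(F)$ for the smallest real eigenvalue of an M-matrix $F$. It has a nonnegative eigenvector.

The following lemma rests on a discrete Picone inequality (cf. [2]).

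**Lemma 2.1.** *Let $X$ be a nonempty index set, let $q\ge0$ be a vector, and let $\Lambda\ge\lambda((A+\operatorname{diag}q)[X])$. There is a nonzero vector $v\ge0$, vanishing outside $X$, with the following property. If $g>0$ and $Ag\ge2\Lambda g$ on $W_i$, then*

$$\Big(1+\frac{2q_i}{a_{ii}}\Big)\frac{v_i}{g_i}\le\sum_j\widetilde b_{ij}\frac{v_j}{g_j}. \tag{2.1}$$

**Proof.** Let $\phi\ge0$ be an eigenvector for $\lambda((A+\operatorname{diag}q)[X])$, padded with zeros. Then $(A\phi)_j\le(\Lambda-q_j)\phi_j$ for every $j$; outside $X$ this holds because $A$ is a Z-matrix. Put $v_j=\phi_j^2$ and $f_j=\phi_j^2/g_j$.

Fix $j\in W_i$ and let $\tau=\phi_j/g_j$. We have $f\ge2\tau\phi-\tau^2g$, with equality in the $j$th component. Hence

$$(Af)_j\le2\tau(A\phi)_j-\tau^2(Ag)_j\le2(\Lambda-q_j)f_j-2\Lambda f_j=-2q_jf_j .$$

Multiplying by $p_{ij}$ and summing over $W_i$ gives $f_i-(\widetilde Bf)_i\le-2p_{ii}q_if_i\le-2q_if_i/a_{ii}$. □

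**Theorem 2.1.** *Let $t_i\ge\|A[W_i]^{-1}\|_\infty$, $\Lambda>0$, $\eta_i=4\Lambda t_i$ and $0<\eta\le\frac12$. Put $q_i=a_{ii}\eta_i$ if $\eta_i>\eta$, and $q_i=0$ otherwise. Let $X$ be a nonempty set on which $\eta_i\le\frac12$, and assume that $\lambda((A+\operatorname{diag}q)[X])\le\Lambda$.*

(a) *Then $\rho(\widetilde B)\ge1-\eta$.*

(b) *Suppose also that for each $i\in X$ there is a vector $g$ with*

$$Ag\ge2\Lambda g\ \text{ on }W_i,\qquad g_i=1,\qquad g_j\ge1\ \ (j<i),\qquad g_j\ge1-\eta_i\ \ (j>i). \tag{2.2}$$

*Then $\rho(\widetilde H)\ge1-\eta$.*

**Proof.** Let $v$ be the vector of Lemma 2.1. We use the fact that $Fv\ge\mu v$ with $F\ge0$ implies $\rho(F)\ge\mu$.

(a): For $i\in X$ let $u=A[W_i]^{-1}\mathbf 1$, padded with zeros, and let $g=\mathbf 1+4\Lambda u$. Then $1\le g_j\le1+\eta_i<2$ for all $j$, and $Ag\ge4\Lambda\ge2\Lambda g$ on $W_i$. By (2.1),

$$(\widetilde Bv)_i\ge\frac{1+2q_i/a_{ii}}{1+\eta_i}\,v_i .$$

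The fraction is at least $1$ if $\eta_i>\eta$, and at least $1-\eta$ otherwise. As $v$ vanishes outside $X$, we obtain $\widetilde Bv\ge(1-\eta)v$.

(b): For $i\in X$, (2.1) and (2.2) give

$$(1+2q_i/a_{ii})v_i\le(\widetilde Lv)_i+(1-\eta_i)^{-1}(\widetilde Uv)_i .$$

If $\eta_i>\eta$, multiply by $1-\eta_i$ and use $(1+2\eta_i)(1-\eta_i)\ge1$ to get $v_i\le(\widetilde Lv)_i+(\widetilde Uv)_i$. So $v\le\widetilde Lv+(1-\eta)^{-1}\widetilde Uv$ in every row. Multiplication by $(I-\widetilde L)^{-1}\ge0$ yields $\widetilde Hv\ge(1-\eta)v$. □

Thus a fast method needs many long rows: deleting them, or increasing their diagonal entries, must raise the smallest eigenvalue of $A$ substantially.

## 3. Lower bounds for elliptic matrices

From now on the index set is $\Omega=\{1,\dots,N\}^d$, with $N\ge2$ and $n=N^d$. Each nearest neighbour edge $\{x,y\}$ of $\mathbb Z^d$ carries an arbitrary coefficient $1\le\alpha_{xy}\le\kappa$, and

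$$(\mathcal Af)(x)=\sum_{y\sim x}\alpha_{xy}(f(x)-f(y)),\qquad \mathcal E(f)=\sum_{\{x,y\}}\alpha_{xy}(f(x)-f(y))^2. \tag{3.1}$$

The *elliptic matrix* $A$ is the principal submatrix of $\mathcal A$ on $\Omega$. For $\kappa=1$ it is the Poisson matrix. The *natural ordering* is the lexicographic one, with $x_d$ varying most slowly.

Positive constants $c,C$ depend only on $d$ and $\kappa$, and on the parameters $\theta,\delta$ where these occur. The sign $\asymp$ means equality up to such constants. We write $|x|$ for the maximum norm and put $Q(x,r)=\{y\in\mathbb Z^d:|y-x|\le r\}$.

A function is *harmonic* where $\mathcal Af=0$ and *subharmonic* where $\mathcal Af\le0$. We use the maximum principle on finite sets freely. If $f\ge0$ outside $\Omega$, then $A(f|_\Omega)\ge\mathcal Af$ on $\Omega$, with equality when $f=0$ outside $\Omega$.

For finite $W\subset\mathbb Z^d$, let $u_W\ge0$ solve $\mathcal Au_W=1$ on $W$ and $u_W=0$ elsewhere. It increases with $W$, and $\max u_W=\|A[W]^{-1}\|_\infty$ for $W\subset\Omega$.

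Apart from standard M-matrix theory, we use one published result, the Gaussian upper bound [12,7]. It states that the symmetric stochastic kernel $T=I-\mathcal A/(4d\kappa)$ satisfies

$$T^\nu(x,y)\le C\nu^{-d/2}\exp\big(-|x-y|^2/(C\nu)\big),\qquad \nu\ge1. \tag{3.2}$$

Its two consequences below are standard.

**Lemma 3.1.** (a) $\max u_W\le C|W|^{2/d}$. (b) $u_{Q(x,r)}(x)\ge c_1(r+1)^2$ *for integers $r\ge0$.*

**Proof.** Let $S_\nu$ be the Markov chain with kernel $T$ started at $x$, and let $\tau$ be its exit time from $W$. Then $u_W(x)=\mathbb E\tau/(4d\kappa)$.

(a): By (3.2), $\Pr(\tau>\nu)\le C|W|\nu^{-d/2}\le\frac12$ for some $\nu\le C|W|^{2/d}$ and every starting point. The Markov property gives $\mathbb E\tau\le2\nu$.

(b): Take $W=Q(x,r)$. By (3.2), $\mathbb E|S_\nu-x|\le C'\sqrt\nu$ for every starting point. The triangle inequality and the strong Markov property give

$$(r+1)\Pr(\tau\le\nu)\le\mathbb E|S_{\min(\tau,\nu)}-x|\le2C'\sqrt\nu .$$

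With $\nu=\lfloor(r+1)^2/(4C')^2\rfloor$ we get $\mathbb E\tau\ge(\nu+1)/2$. □

The dimension enters through the function

$$\omega(s)=s\quad(d=1),\qquad \omega(s)=\log_2(2s)\quad(d=2),\qquad \omega(s)=1\quad(d\ge3). \tag{3.3}$$

**Lemma 3.2.** *There are constants $c_0,C_0$ with the following property. If $1\le s\le N$, $Y\subset\Omega$, $q\ge0$ and*

$$|Y|\le c_0\,n\,\omega(s)/s^2,\qquad \sum_{i\notin Y}q_i\le n/s^2,$$

*then $X=\Omega\setminus Y$ is nonempty and $\lambda((A+\operatorname{diag}q)[X])\le C_0/s^2$.*

**Proof.** Let $\Phi(x)=\prod_k\sin(\pi x_k/(N+1))$ on $\Omega$, and $\Phi=0$ elsewhere. Then $\|\Phi\|_2^2\ge2^{-d}n$ and $\mathcal E(\Phi)\le Cn/N^2$. For $y\in Y$ define

$$\chi_y(x)=\Big(1-\frac{|x-y|}s\Big)_+\quad(d=1),\qquad \chi_y(x)=\Big(1-\frac{\log(1+|x-y|)}{\log 2s}\Big)_+\quad(d=2),$$

and let $\chi_y$ be the indicator of $\{y\}$ for $d\ge3$. Summing over the shells $|x-y|=\text{const}$ gives $\mathcal E(\chi_y)\le C/\omega(s)$ and $\|\chi_y\|_2^2\le Cs^2/\omega(s)$.

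Put $\chi=\max_y\chi_y$ (zero if $Y$ is empty) and $F=(\Phi-\chi)_+$. The function $F$ vanishes outside $X$, and $0\le F\le1$. Since $0\le\Phi-F\le\chi$ and $\|\chi\|_2^2\le Cc_0n$, we have $\|F\|_2^2\ge cn$ if $c_0$ is small. Moreover,

$$\mathcal E(F)+\sum_iq_iF(i)^2\le2\mathcal E(\Phi)+2\sum_{y\in Y}\mathcal E(\chi_y)+n/s^2\le Cn/s^2 .$$

The Rayleigh quotient of $F$ gives the assertion. □

The next lemma is needed only for the Gauss–Seidel method.

**Lemma 3.3.** *Let $\kappa=1$, let $W$ be finite, $i\in W$, and $h(x)=x_d-i_d$. There is a function $\psi$ on $\mathbb Z^d$ with $\mathcal A\psi\ge1$ on $W$, $\psi=0$ where $h=0$, $\psi\ge0$ where $h<0$, and $|\psi|\le C|W|^{2/d}$.*

**Proof.** Put $t=\max u_W$, $M=\lceil2\sqrt t\rceil$, $W^\pm=W\cap\{\pm h>0\}$ and $u^\pm=u_{W^\pm}\le t$. On $W^\pm\cap\{|h|<M\}$, the maximum principle gives $u^\pm\le|h|(M-|h|)/2+t|h|/M$. Hence

$$u^\pm\le M\quad\text{where }|h|=1. \tag{3.4}$$

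Let $f$ be harmonic on $W^+$, equal to $1$ on $\{h>0\}\setminus W$, and equal to $0$ on $\{h\le0\}$. The function $((h-M)^2+2u^+)/M^2$ is harmonic on $W^+$ and dominates $1-f$ on the boundary of $W^+$. Therefore $1-f\le2t/M^2\le\frac12$ where $h=M$. Comparison with $h/(2M)$ on $W^+\cap\{h<M\}$ now gives

$$f\ge1/(2M)\quad\text{where }h=1. \tag{3.5}$$

Take $\psi=u^++u^--6M^2f$. Then $\mathcal A\psi=1$ on $W^+\cup W^-$. Where $h=0$, (3.4) and (3.5) give

$$\mathcal A\psi(x)=-\psi(x+e_d)-\psi(x-e_d)\ge3M-2M\ge1 .$$

The sign conditions are clear, and $|\psi|\le6M^2\le C|W|^{2/d}$ by Lemma 3.1(a). □

**Theorem 3.1.** *Let $A$ be an elliptic matrix, $P$ admissible and $\gamma=1-\rho(\widetilde B)$.*

(a) *Then*

$$\max_i|W_i|\ge c\,(\gamma N^2)^{d/2}, \tag{3.6}$$

$$\operatorname{nnz}(P)\ge c\,\gamma^{d/2}\,\mathcal N_d(n)\qquad(d=1,2), \tag{3.7}$$

$$\operatorname{nnz}(P)\ge c\,n\,(\gamma N^2)^{(d-2)/2}\qquad(d\ge3). \tag{3.8}$$

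(b) *If $\kappa=1$ and the ordering is natural, the same inequalities hold with $\gamma=1-\rho(\widetilde H)$.*

**Proof.** We apply Theorem 2.1 with $t_i=C_1|W_i|^{2/d}$, where $C_1$ exceeds the constants of Lemmas 3.1(a) and 3.3.

Under the hypotheses of (b), condition (2.2) holds whenever $\eta_i\le\frac12$. Indeed, take $g=1+4\Lambda\psi$, with $\psi$ from Lemma 3.3 for $W=W_i$. Then $\frac12\le1-\eta_i\le g\le\frac32$, so $A(g|_\Omega)\ge\mathcal Ag\ge4\Lambda\ge2\Lambda g$ on $W_i$. Every point that precedes $i$ has $h\le0$, and hence $g\ge1$ there. We may therefore prove (a) and (b) together.

Take $\eta=\gamma/2$ and $\Lambda=C_0/s^2$, where $1\le s\le N$. The conclusion of Theorem 2.1 would read $1-\gamma\ge1-\gamma/2$, which is false. So its eigenvalue hypothesis fails for every nonempty $X$ on which $\eta_i\le\frac12$.

Let $Y_s=\{i:\eta_i>\gamma/2\}$. On $X=\Omega\setminus Y_s$ we have $q=0$. Lemma 3.2 and the definition of $Y_s$ therefore give

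$$|Y_s|>c_0\,n\,\omega(s)/s^2,\qquad |W_i|\ge c(\gamma s^2)^{d/2}\quad(i\in Y_s). \tag{3.9}$$

(3.6): Take $s=N$ in (3.9).

(3.7): Let $s$ run through the powers of $2$ in $[1,N]$. For fixed $i$, the sum of $(\gamma s^2)^{d/2}$ over those $s$ with $i\in Y_s$ is at most twice its largest term, hence at most $C|W_i|$. Summing over $i$,

$$\operatorname{nnz}(P)\ge c\sum_s(\gamma s^2)^{d/2}|Y_s|\ge c\,\gamma^{d/2}n\sum_ss^{d-2}\omega(s).$$

The last sum is of order $\log N$ for $d=1$ and $\log^2N$ for $d=2$.

(3.8): Take $s=N$, $Y=\{i:\eta_i>\frac12\}$ and $V=Y_N\setminus Y$. By Lemma 3.2, either $|Y|>c_0N^{d-2}$ or $\sum_{i\in V}a_{ii}\eta_i>n/N^2$.

In the first case each $i\in Y$ has $|W_i|\ge cn$, so $\operatorname{nnz}(P)\ge cnN^{d-2}$. This implies (3.8), since $\gamma\le1$.

In the second case $\sum_{i\in V}|W_i|^{2/d}\ge cn$. By (3.9), $|W_i|^{1-2/d}\ge c(\gamma N^2)^{(d-2)/2}$ on $V$, and (3.8) follows again. □

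## 4. Preconditioners based on multilevel elimination

For an elimination preconditioner, $\widetilde b_{ij}$ is the probability that the random walk of Section 3, started at $i$, first leaves $W_i$ at $j$. We choose $W_i$ so that the walk usually leaves at a point of a coarser grid. The distance it travels before meeting $2^k\mathbb Z^d$ is of order

$$R_k=\big\lceil(2^{kd}\omega(2^k))^{1/2}\big\rceil, \tag{4.1}$$

that is, $2^k$, $2^k\sqrt{k+1}$ and $2^{kd/2}$ for $d=1$, $d=2$ and $d\ge3$. These scales are familiar from domains with many small holes [15]. The next lemma proves what we need by the classical energy method.

**Lemma 4.1.** *For each $\delta\in(0,1)$ there is an integer $K$, independent of $k$, with the following property. Let $f\ge0$ be subharmonic on $\{y:|y-x|<KR_k\}$ and vanish at the points of $2^k\mathbb Z^d$ in this set. Then*

$$f(x)\le\delta\max_{Q(x,KR_k)}f .$$

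**Proof.** We first show that every finitely supported $F$ vanishing on $2^k\mathbb Z^d$ satisfies

$$\|F\|_2^2\le CR_k^2\,\mathcal E(F). \tag{4.2}$$

Partition $\mathbb Z^d$ into cubes $D$ of side $s=2^k$, each containing one point of $2^k\mathbb Z^d$. The graph Laplacian of $D$ has orthonormal cosine eigenvectors indexed by $\xi\in\{0,\dots,s-1\}^d$. Their entries have modulus at most $(2/s)^{d/2}$, and their eigenvalues are at least $4|\xi|^2/s^2$. By the Cauchy–Schwarz inequality, for $y,z\in D$,

$$|F(y)-F(z)|^2\le Cs^{2-d}\sum_{\xi\ne0}|\xi|^{-2}\,\mathcal E_D(F)\le C\omega(s)\,\mathcal E_D(F),$$

where $\mathcal E_D$ counts only the edges in $D$. Choose $z$ with $F(z)=0$, and sum over $y$ and $D$. This proves (4.2).

Now let $r=K_0R_k$, with a large integer $K_0$. Assume that the hypotheses hold on $\{|y-x|<2r\}$ and that $f\le1$ on $Q(x,2r)$. For $\zeta(y)=\min\{1,(2-|y-x|/r)_+\}$ we have

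$$\mathcal E(\zeta f)=\sum_y\zeta(y)^2f(y)\mathcal Af(y)+\sum_{\{y,z\}}\alpha_{yz}f(y)f(z)(\zeta(y)-\zeta(z))^2\le Cr^{d-2}.$$

By (4.2), the set $W=\{y\in Q(x,r):f(y)>\frac12\}$ therefore has at most $CK_0^{-2}r^d$ points.

Put $u=u_{Q(x,r)}$ and $\bar u=\max u\le Cr^2$. We claim that

$$\frac{u-u_W}{2\bar u}\le1-f\quad\text{on }Q(x,2r).$$

Outside $W$ this is immediate, since there either $f\le\frac12$ or $u=0$. On $W$ it follows from the maximum principle, because $u-u_W$ is harmonic there. By Lemma 3.1,

$$1-f(x)\ge\frac{c_1r^2-CK_0^{-4/d}r^2}{2\bar u}\ge c_*>0$$

once $K_0$ is large enough.

By homogeneity, $f(x)\le(1-c_*)\max_{Q(x,2r)}f$. Applying this $\nu$ times, where $(1-c_*)^\nu\le\delta$, proves the lemma with $K=2\nu K_0$. □

Fix $\delta$, the corresponding $K$, and an integer $J\ge0$. The *level* $\ell(x)$ is the largest $k\le J$ with $x\in2^k\mathbb Z^d$. Define

$$r_{\ell,k}=2K\sum_{j=k+1}^{\ell+1}R_j,\qquad W_i=\{x\in\Omega:\ |x-i|<r_{\ell(i),\ell(x)}\}, \tag{4.3}$$

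where $r_{\ell,k}=0$ for $k>\ell$. Thus $W_i$ contains $i$ and no point of higher level, and its finer points reach slightly farther than its coarser ones. Because of this grading, a walk that misses the coarser grid usually loses only a few levels.

*Algorithm of Multilevel Elimination*

```
for each i in Ω
    W = ∅;  r = 0
    for k = level(i)(−1)0
        r = r + 2K·R(k+1)
        add to W all x in Ω with level(x) = k and |x − i| < r
    endfor
    solve pᵀA[W] = e_iᵀ and store pᵀ in row i of P
endfor
```

**Lemma 4.2.** *For the sets (4.3), with $\ell=\ell(i)$ and $0\le k\le\ell$,*

$$\sum_j\widetilde b_{ij}\le1,\qquad \sum_{j:\,\ell(j)=k}\widetilde b_{ij}\le\delta^{\min(\ell+1,J)-k}. \tag{4.4}$$

**Proof.** The first inequality is $PA\mathbf 1\ge0$. For the second, let $f$ be harmonic on $W_i$, equal to $1$ at the points of level $k$ in $\Omega\setminus W_i$, and equal to $0$ at all other points outside $W_i$. Then $0\le f\le1$ and $(PAf)_i=0$, so the sum in question is $f(i)$.

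A point $y$ with $|y-i|<r_{\ell,k}$ either lies in $W_i$ or has $f(y)=0$. Hence $f$ is subharmonic at all such points.

Put $\mu_j=\max_{Q(i,r_{\ell,j})}f$, and let $k<j\le\min(\ell+1,J)$. The annulus $r_{\ell,j}<|y-i|<r_{\ell,j-1}$ has width $2KR_j$. The points of $2^j\mathbb Z^d$ in it have level at least $j$. They lie outside $W_i$, and $f$ vanishes at them.

Lemma 4.1 gives $f\le\delta\mu_{j-1}$ on the middle shell $|x-i|=r_{\ell,j}+KR_j$. The maximum principle then gives $\mu_j\le\delta\mu_{j-1}$. Since $\mu_k\le1$ and $f(i)\le\mu_j$ for every $j$, (4.4) follows. □

**Theorem 4.1.** *Let $A$ be an elliptic matrix.*

(a) *Let $\theta\in(0,1)$, $\delta=\theta/4$ and $2^J>N$. For the sets (4.3),*

$$\rho(\widetilde B)\le\theta,\qquad \|\widetilde B^\nu\|_\infty\le N^{\log_2(2/\theta)}\theta^\nu,\qquad \operatorname{nnz}(P)\le C\mathcal N_d(n). \tag{4.5}$$

(b) *Let $d\ge3$, $\delta=\frac18$ and $R_J\le N$. For the sets (4.3),*

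$$1-\rho(\widetilde B)\ge cR_J^2/N^2,\qquad \operatorname{nnz}(P)\le C_2\,nR_J^{d-2}. \tag{4.6}$$

(c) *For $W_i=Q(i,r)\cap\Omega$, with an integer $0\le r\le N$, we have $1-\rho(\widetilde B)\ge c(r+1)^2/N^2$.*

**Proof.** (a): Put $\beta=2/\theta$ and $w(x)=\beta^{J-\ell(x)}$, so that $\delta\beta=\frac12$. If $\ell(i)<J$, then (4.4) gives

$$(\widetilde Bw)_i\le w_i\Big(\frac1\beta+\delta\sum_{j\ge0}(\delta\beta)^j\Big)=\theta w_i. \tag{4.7}$$

All levels in $\Omega$ are at most $\log_2N<J$. Hence $\widetilde Bw\le\theta w$ and $\max w/\min w\le\beta^{\log_2N}$, which prove the first two assertions.

At most $n2^{-\ell d}$ points of $\Omega$ have level $\ell$, and $r_{\ell,0}\le CR_\ell$. So the rows of level $\ell$ contain at most

$$Cn2^{-\ell d}\min\{n,R_\ell^d\} \tag{4.8}$$

nonzeros. This is at most $Cn$ for $d=1$ and $Cn(\ell+1)$ for $d=2$, and we sum over $\ell\le\log_2N$. For $d\ge3$ it is at most $Cn\min\{nR_\ell^{-2},R_\ell^{d-2}\}$. The two geometric series meet at $R_\ell\asymp N$, and their sum is at most $CnN^{d-2}=Cn^{2-2/d}$.

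(c): Let $z=u_{Q(0,2N)}$, so that $0<z\le CN^2$ on $\Omega$. We show that, for any elimination preconditioner and $0\le r\le N$,

$$Q(i,r)\cap\Omega\subset W_i\quad\Longrightarrow\quad(\widetilde Bz)_i\le z_i-c_1(r+1)^2. \tag{4.9}$$

The function $z'=z-u_{Q(i,r)}$ is nonnegative and satisfies $\mathcal Az'\ge0$ on $\Omega$. Therefore $PA(z'|_\Omega)\ge0$. Since $z'=z$ on $\Omega\setminus W_i$, we have $(\widetilde Bz)_i=(\widetilde Bz')_i\le z'_i$, and Lemma 3.1(b) gives (4.9).

For the sets in (c), it follows that $\widetilde Bz\le(1-c(r+1)^2/N^2)z$.

(b): The bound on $\operatorname{nnz}(P)$ follows by summing (4.8) over $\ell\le J$. For the rate, take $w(x)=4^{J-\ell(x)}\ge1$, $a=c_1R_J^2/2$ and $v=z+aw$.

If $\ell(i)<J$, then (4.7) with $\theta=\frac12$ and (4.9) with $r=0$ give $v_i-(\widetilde Bv)_i\ge aw_i/2$.

If $\ell(i)=J$, then $w_i=1$, and (4.4) gives $(\widetilde Bw)_i\le\sum_{j\ge0}(4\delta)^j=2$. Also $Q(i,R_J)\cap\Omega\subset W_i$, so (4.9) yields $v_i-(\widetilde Bv)_i\ge2a+a-2a=aw_i$.

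Finally, $v_i\le CN^2+aw_i\le C(N/R_J)^2aw_i$ for every $i$. Hence $\widetilde Bv\le(1-cR_J^2/N^2)v$. □

### 4.1. Optimal preconditioners and their cost

The bounds of Theorems 3.1 and 4.1 match.

**Theorem 4.2.** *Let $A$ be an elliptic matrix, let $P$ range over all admissible matrices, and let $\gamma=1-\rho(\widetilde B)$.*

(a) *For each fixed $\theta\in(0,1)$,*

$$\min\{\operatorname{nnz}(P):\rho(\widetilde B)\le\theta\}\asymp\mathcal N_d(n).$$

(b) *For $d\ge3$ and $1\le m\le n$,*

$$\sup\{\gamma:\operatorname{nnz}(P)\le mn\}\asymp\min\{1,\ m^{2/(d-2)}N^{-2}\}.$$

(c) *For every $d$ and $1\le m\le n$,*

$$\sup\{\gamma:\text{each row of }P\text{ has at most }m\text{ nonzeros}\}\asymp m^{2/d}N^{-2}.$$

*Elimination preconditioners attain all these orders. If $\kappa=1$ and the ordering is natural, all the statements hold with $\widetilde H$ in place of $\widetilde B$.*

**Proof.** Theorem 3.1 shows that no admissible matrix does better than stated. It remains to attain the orders.

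(a): Use Theorem 4.1(a).

(b): If $m<C_2$, use the diagonal preconditioner, which is Theorem 4.1(c) with $r=0$. Otherwise use Theorem 4.1(b), with the largest $J$ such that $R_J\le N$ and $C_2R_J^{d-2}\le m$. Since $R_{J+1}\le CR_J$, we have $R_J\ge c\min\{N,m^{1/(d-2)}\}$.

(c): Use Theorem 4.1(c) with the largest $r$ such that $(2r+1)^d\le m$.

For the Gauss–Seidel method the same preconditioners serve, by (1.3). □

One iteration costs $\mathcal O(\operatorname{nnz}(P))$ operations, and asymptotically about $1/\gamma$ iterations reduce the error by a fixed factor. We therefore call $\operatorname{nnz}(P)/\gamma$ the *work*. For diagonal $P$ it is of order $n^{1+2/d}$.

**Corollary 4.1.** *Let $A$ be an elliptic matrix.*

(a) *The least Jacobi work over all admissible $P$ is of order $n\log n$, $n\log^2n$ and $n^{4/3}$ for $d=1,2,3$, and of order $n^{1+2/d}$ for $d\ge4$.*

(b) *If $d\ge2$ and all rows of $P$ have the same number $m$ of nonzeros, the work is at least $cn^{1+2/d}$, whatever $m$ is.*

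*For $\kappa=1$ and the natural ordering, the same holds for the Gauss–Seidel method.*

**Proof.** (a): For $d\le3$, divide (3.7) or (3.8) by $\gamma\le1$, and compare with Theorem 4.1(a). For $d\ge4$, (3.8) and $\operatorname{nnz}(P)\ge n$ give $\operatorname{nnz}(P)\ge cn\gamma N^2$, and a diagonal $P$ attains this order.

(b): By (3.6), $mn/\gamma\ge cm^{1-2/d}nN^2$. □

For these matrices, and for this measure of work, the corollary settles the question in [14] about the best $m$, up to constant factors. When $d\ge2$, no common row length improves the order of the work. Unequal lengths improve it for $d=2$ and $d=3$, and nothing admissible does for $d\ge4$.

We add three remarks on the scope of the results.

(i) The eigenvalues of $\widetilde A$ lie in the disc $|\mu-1|\le\rho(\widetilde B)$, include $\gamma=1-\rho(\widetilde B)$, and have mean $1$. So the ratio of their extreme moduli lies between $1/\gamma$ and $2/\gamma$, and Theorem 4.2 also determines the cost of making this ratio small. Some restriction on $P$ is unavoidable in such a statement. By Friedland's theorem [8], there is a complex diagonal $P$ for which all eigenvalues of $PA$ equal $1$.

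(ii) The work does not include the construction of $P$, whose longest rows require solves of the size of (1.1). It is also an asymptotic measure: (4.5) allows an initial phase of $\mathcal O(\log n)$ iterations. The results describe what elimination can achieve, and we do not propose it as a competitor to multigrid.

(iii) We have not determined the analogue of Theorem 4.2(b) for $d\le2$. Nor have we proved Gauss–Seidel lower bounds for variable coefficients or for other orderings.

## 5. Examples

We first check that the two test equations of [14] are covered. Let $h=1/(N+1)$.

The equation $-\Delta u+u=f$ leads to $A+h^2I$, where $A$ is the Poisson matrix. For fixed sets $W_i$, the shift can only decrease the entries of $\widetilde B$, so the upper bounds persist. In Section 3 it decreases $\|A[W_i]^{-1}\|_\infty$, preserves (2.2), and adds only $h^2\le s^{-2}$ to the eigenvalue in Lemma 3.2. Hence all of Theorem 4.2 holds.

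For $-\Delta u+u_x+2u_y=f$ with central differences, multiply the row of the grid point $(x_1,x_2)$ by

$$\Big(\frac{1-h/2}{1+h/2}\Big)^{x_1}\Big(\frac{1-h}{1+h}\Big)^{x_2}.$$

The result is a multiple of an elliptic matrix with $\kappa$ independent of $N$, and the scaling can be absorbed into $P$. So the Jacobi statements of Theorem 4.2 hold. For both equations, a mesh independent Jacobi method needs order $n\log^2n$ nonzeros, against $n^2$ with rows of equal length.

In one dimension the effect of unequal rows can be computed exactly. Let $A=\operatorname{tridiag}(-1,2,-1)$ and $N=M^k-1$. If $M^\ell$ is the highest power of $M$ dividing $i$, take $W_i=\{x:|x-i|<M^\ell\}$. For $M=2$ this is a form of cyclic reduction.

Harmonic functions are linear, so row $i$ of $\widetilde B$ has the entry $\frac12$ in those of the columns $i\pm M^\ell$ that lie in $\Omega$, and zeros elsewhere. When the indices are ordered by $\ell$, the matrix $\widetilde B$ is block triangular, with diagonal blocks $\operatorname{tridiag}(\frac12,0,\frac12)$ of order $M-1$. Therefore

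$$\rho(\widetilde B)=\cos(\pi/M),\qquad \operatorname{nnz}(P)=2k(M-1)M^{k-1}-N. \tag{5.1}$$

Table 1 evaluates (5.1). It also lists the preconditioner $S_2$ of [14], for which $W_i=\{i-1,i,i+1\}\cap\Omega$. The principal submatrix on the even indices shows that this choice has $\rho(\widetilde B)\ge\cos(2\pi/(N+1))$.

**Table 1.** Jacobi method for the one-dimensional Poisson matrix, $n=4095$

| Preconditioner | $\operatorname{nnz}(P)$ | $1-\rho(\widetilde B)$ |
|---|---|---|
| Diagonal | 4095 | $2.94\times10^{-7}$ |
| $S_2$ | 12283 | $\le1.18\times10^{-6}$ |
| $M=64,\ k=2$ | 12033 | $1.20\times10^{-3}$ |
| $M=16,\ k=3$ | 18945 | $1.92\times10^{-2}$ |
| $M=4,\ k=6$ | 32769 | $2.93\times10^{-1}$ |
| $M=2,\ k=12$ | 45057 | $1$ |

With fewer nonzeros than $S_2$, the two-level pattern has a rate more than a thousand times larger.
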